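\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calH}{{\cal H}}
\newcommand{\calL}{{\cal L}}
\newcommand{\calR}{{\cal R}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\hx}{\hat{x}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\gx}{\grave{x}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rlz}{\rho_{\mathrm{LZ}}}

\begin{document}
\title{Successive Refinement and Tree-Structured Multiple Descriptions
of Individual Sequences with Finite-State Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav derived an outer bound, in terms of Lempel-Ziv (LZ) complexities, for
two-stage successive refinement of an individual sequence of length $n$. In
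his model the reproductions are compressed by two $q$-state machines, the
first of which sees only the coarse reproduction, and the sum-rate redundancy
term is at least of order $\sqrt{\log(2q)/\log n}$. We prove an outer bound
for every fixed system of decoders with finite reproduction alphabets that is
tree-structured, meaning that the sets of bit-streams received by any two
decoders are nested or disjoint. It covers all information lossless $q$-state
encoders, even if every bit-stream depends on all the reproductions. Its
redundancy term is $O((\log q+\log\log n)/\log n)$, and only
$O(\log(2q)/\log n)$ if the decoders can also tell when their bits were
emitted. The latter case includes Merhav's model, in which this order cannot
in general be improved. The bound is attained in the limit of large $n$
followed by large $q$. In particular, in this limit, Merhav's El Gamal-Cover
type inner bound for two descriptions is the entire finite-state rate region.
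For every system that is not tree-structured, we show that the limiting LZ
complexities of the reproductions do not determine the region.
\end{abstract}

\section{Introduction}
\label{intro}

In {\em successive refinement}, a source is described by several bit-streams,
and a decoder that receives more of them produces a better reproduction. For
memoryless sources the problem is well understood \cite{EC91},
\cite{Rimoldi94}. {\em Multiple description coding} drops the requirement that
the sets of streams received by the decoders form a chain. Its classical inner
bounds are due to El Gamal and Cover \cite{EGC82} and to Zhang and Berger
\cite{ZB87}. The former is tight when one of the side decoders has to recover
a function of the source losslessly \cite{FY02}. Decoders that are arranged in
a tree have been studied for Gaussian sources, see, e.g., \cite{XCW17}.

Ziv and Lempel \cite{ZL78} replaced probabilistic assumptions on the source by
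a finite-state restriction on the encoder. Their theory was later extended to
side information \cite{Ziv85}, \cite{me00}, \cite{UK03} and to lossy
compression, see, e.g., \cite{YK96}. Our starting point is the work of Merhav
\cite{SR} on two-stage successive refinement in this setting. There, an
arbitrary vector quantizer produces a coarse reproduction $\hx^n$ and a fine
one $\tx^n$. One $q$-state machine compresses $\hx^n$, and another one, which
sees both reproductions, supplies the refinement. The main theorem of
\cite{SR} states that
\begin{equation}
\label{old}
R_1\ge\rlz(\hx^n)-\Delta_1,\qquad
R_1+R_2\ge\rlz(\hx^n)+\rlz(\tx^n|\hx^n)-\Delta_2,
\end{equation}
where $\rlz$ is the Lempel-Ziv (LZ) complexity, and where $\Delta_2$ is at
least of order $\sqrt{\log(2q)/\log n}$. For two descriptions, \cite{SR} gives
an outer bound and two inner bounds, and leaves a gap between them that does
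not vanish with $n$.

Three later articles are closely related. In \cite{chain}, a chain rule for LZ
complexity is obtained, with different block lengths on its two sides. In
\cite{kraft}, the Kraft inequality for finite-state encoders is sharpened,
which leads to an LZ converse with redundancy of order $\log\log n/\log n$ for
a fixed irreducible encoder with a single stream. In \cite{RC}, two-stage
refinement is treated without any finite-state restriction. The achievable
region there contains that of \cite{SR}, and the converse holds for most
sequences in each type class, for distortion functions that depend on the
joint type. We remain in the finite-state framework, where converses hold for
every sequence and for arbitrary distortion functions, and so our results and
those of \cite{RC} are complementary.

In this paper, we strengthen (\ref{old}) in three respects (Theorem 1). The
system of decoders and the finite reproduction alphabets are held fixed
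throughout.
\begin{enumerate}
\item The chain of two decoders is replaced by any {\em tree-structured}
system, in which the sets of streams received by any two decoders are nested
or disjoint. The two-description problem is one such system.
\item The encoder may be any information lossless finite-state machine,
deterministic or not. Each stream may depend on all the reproductions and on
auxiliary sequences.
\item The redundancy term is $O((\log q+\log\log n)/\log n)$. For encoders
that we call {\em delimited}, which include those to which (\ref{old}) refers,
it is $O(\log(2q)/\log n)$. The latter order is optimal (Proposition 1).
\end{enumerate}
The new bound is achievable when $n\to\infty$ and then $q\to\infty$ (Theorem
2). In this limit it closes the two-description gap of \cite{SR}: the inner
bound of El Gamal-Cover type is the whole finite-state region. We also show
that trees are exactly the systems whose regions can be characterized by the
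limiting LZ complexities of the reproductions alone (Theorem 3).

The proof in \cite{SR} merges the streams and bounds their total length by a
joint empirical entropy. Such an argument cannot detect information that has
to be sent twice. We keep track, for each decoder, of the number of
bit-streams that are consistent with the reproductions available to it, and
show that this number shrinks by one conditional LZ complexity, in the
exponent, at each node of the tree. The device of permuting phrases with equal
end states, which we use for this purpose, is taken from Ziv \cite{Ziv85}; see
also \cite{PWZ92}. Describing a finite-state code by a labeled graph with no
initial state follows Kozachinskiy and Shen \cite{KS}, \cite{Shen}.

The paper is organized as follows. Section \ref{npf} defines the model, and
Section \ref{bg} collects the facts that we need about LZ parsing. Section
\ref{outer} contains the outer bound, the optimality of its redundancy, and the
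matching direct part. Section \ref{mdc} treats two descriptions, and then
systems that are not trees.

\section{Notation and Problem Formulation}
\label{npf}

We write $x_i^j=(x_i,\ldots,x_j)$, $x^n=x_1^n$, and $\bx=(x_1,x_2,\ldots)$. The
length of a word $w$ is $|w|$, the empty word is $\lambda$, and $\one$ is the
all-one vector. Logarithms are to the base 2, and $0\log0=0$.

There are $m$ bit-streams. A decoder is identified with the non-empty set
$T\subseteq\{1,\ldots,m\}$ of streams that it receives, and $\calF$ is the
family of all decoders. The letters $S$, $T$, $T'$ and $C$ always denote
members of $\calF$. The family is {\em tree-structured} if any two of its
members are nested or disjoint. The {\em children} of $T$ are then the maximal
members strictly contained in $T$, and they are pairwise disjoint. A member
without children is a {\em leaf}. Two-stage refinement corresponds to
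$\calF=\{\{1\},\{1,2\}\}$, and the two-description problem to
$\calF=\{\{1\},\{2\},\{1,2\}\}$.

Decoder $T$ produces a reproduction $y_T^n$ over a finite alphabet $\calY_T$.
The tuple $y^n=(y_T^n)_{T\in\calF}$ is regarded as a sequence over
$\calY=\prod_T\calY_T$. Similarly, we set
$y_{\le T}^n=(y_{T'}^n)_{T'\subseteq T}$ and
$y_{<T}^n=(y_{T'}^n)_{T'\subsetneq T}$, the latter being a constant sequence
if $T$ is a leaf. The source alphabet, the distortion functions $d_T$ and the
distortion levels $D_T$ are arbitrary. They enter only through the set
\begin{equation}
\calB(x^n)=\{y^n:~d_T(x^n,y_T^n)\le nD_T~\mbox{for all}~T\in\calF\}.
\end{equation}
All constants, including those implied by $O(\cdot)$, depend only on $m$,
$\calF$ and the reproduction alphabets.

A {\em $q$-state encoder} is a finite directed multigraph with at most $q$
vertices, called states. Each edge $e$ carries a letter $y(e)\in\calY$ and
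$m$ binary words $u_1(e),\ldots,u_m(e)$, which may be empty. For a path
$\pi=(e_1,\ldots,e_n)$, let $y(\pi)=(y(e_1),\ldots,y(e_n))$, let $u_i(\pi)$ be
the concatenation $u_i(e_1)\cdots u_i(e_n)$, and let $L_i(\pi)=|u_i(\pi)|$.
Given $x^n$, an unrestricted vector quantizer selects a path $\pi$ with
$y(\pi)\in\calB(x^n)$, and $u_i(\pi)$ is sent as stream no.\ $i$.

Two paths $\pi=(e_t)$ and $\pi'=(e_t')$ are {\em alike for $T$} if they have
the same length, the same first state and the same last state, and
$u_i(\pi)=u_i(\pi')$ for all $i\in T$. The encoder is {\em information
lossless} (IL) if, for every $T$, paths that are alike for $T$ satisfy
$y_T(\pi)=y_T(\pi')$. An IL encoder is {\em delimited} if such paths also
satisfy $u_i(e_t)=u_i(e_t')$ for all $t$ and all $i\in T$. In words, each
decoder can then tell which of its bits were emitted at each instant.

The {\em cascade encoder} of \cite{SR} is a special case. It emits
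$f_1(s_t,\hx_t)$ to the first stream and $f_2(z_t,\hx_t,\tx_t)$ to the second,
and updates its states by $s_{t+1}=g_1(s_t,\hx_t)$ and
$z_{t+1}=g_2(z_t,\hx_t,\tx_t)$. Take the reachable pairs $(s,z)$ as vertices,
with one outgoing edge for each input pair. If each machine has $q$ states,
this graph has at most $q^2$ states. The losslessness assumed in \cite{SR}
makes it IL, because losslessness passes from the initial state to any
reachable state by prepending a common input. It is also delimited, because
$\hx^n$ and the first state determine each word of the first stream, and
$(\hx^n,\tx^n)$ and the first state determine each word of both streams.
Machines that also read the source or an auxiliary sequence are covered too,
as the additional input merely selects an edge.

The $q$-state achievable region $\calR_q(x^n)$ is the set of all
$R=(R_1,\ldots,R_m)$ for which some IL $q$-state encoder has a path $\pi$ with
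$y(\pi)\in\calB(x^n)$ and $L_i(\pi)\le nR_i$ for all $i$. For an infinite
sequence, we follow \cite{SR} and define
\begin{equation}
\calR_q(\bx)=\bigcup_{N\ge1}\bigcap_{n\ge N}\calR_q(x^n),\qquad
\calR_\infty(\bx)=\bigcup_{q\ge1}\calR_q(\bx).
\end{equation}
Our goals are to bound $\calR_q(x^n)$ for finite $q$ and $n$, and to determine
the closure $\overline{\calR}_\infty(\bx)$ of $\calR_\infty(\bx)$.

\section{Background}
\label{bg}

In this section, $y^n$ and $v^n$ are generic finite-alphabet sequences and
$n\ge4$. Incremental parsing \cite{ZL78} cuts $y^n$ from left to right, ending
a phrase as soon as it differs from all earlier phrases. The result is $c$
distinct phrases, followed by a possibly empty {\em tail}, and the LZ
complexity is $\rlz(y^n)=(c\log c)/n$. For the conditional complexity
\cite{Ziv85}, one parses the sequence of pairs $(v_t,y_t)$ and groups the
phrases according to their $v$-components. If the groups have sizes
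$c_1,c_2,\ldots$, then
\begin{equation}
\rlz(y^n|v^n)=\frac1n\sum_lc_l\log c_l.
\end{equation}
Counting the tail as a phrase would change these quantities by at most
$\log(en)/n$, which does not affect our bounds. We use four standard facts.

\medskip\noindent
{\bf F1.} A set of distinct non-empty words over $\beta$ letters, of total
length at most $n$, has at most $\kappa n/\log n$ members, where $\kappa$
depends only on $\beta$. Indeed, at most $\sqrt n$ words have length at most
$\log n/(2\log(\beta+1))$, and at most $2n\log(\beta+1)/\log n$ members are
longer. In particular, LZ complexities are $O(1)$.

\medskip\noindent
{\bf F2.} For each $n$, the LZ78 code is a one-to-one binary code for $y^n$,
of length at most $n\rlz(y^n)+O(n/\log n)$ \cite[Theorem 2]{ZL78}. For each
$v^n$, the conditional LZ code is a one-to-one binary code for $y^n$, of length
at most $n\rlz(y^n|v^n)+O(n\log\log n/\log n)$ \cite{Ziv85},
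\cite[eqs.\ (10), (11)]{UK03}. Both estimates are uniform in the sequences.

\medskip\noindent
{\bf F3.} The function $\psi(M,c)=c\log[e(1+M/c)]$ increases in both arguments
and satisfies $\log\binom{M+c}{c}\le\psi(M,c)$. If $M=O(n)$ and
$c=O(n/\log n)$, then $\psi(M,c)=O(n\log\log n/\log n)$. A non-negative integer
random variable with mean $M$ has entropy at most $\log[e(1+M)]$. If $v^n$ is
constant, phrases are grouped by length, and this entropy bound, applied to the
length of a random phrase, gives
\begin{equation}
\label{const}
n\rlz(y^n)\le n\rlz(y^n|v^n)+\psi(n,c).
\end{equation}

\noindent
{\bf F4.} Let $(V_t,Y_t)$ be i.i.d.\ pairs such that, given any value of
$V_t$, the letter $Y_t$ is uniform on a set of size $2^h$. Then
$\rlz(Y^n|V^n)\to h$ almost surely, and if $V_t$ is constant, also
$\rlz(Y^n)\to h$. For the upper bounds, note that a group of phrases of length
$j$ has at most $2^{hj}$ members, and use (\ref{const}). For the lower bounds,
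a one-to-one code has length at most $n(h-\epsilon)$ with probability at most
$2^{1-n\epsilon}$, so F2 and the Borel-Cantelli lemma apply. By the law of
large numbers and bounded convergence, the averages of these complexities over
consecutive $k$-blocks also tend to $h$ almost surely, when $n\to\infty$ and
then $k\to\infty$.

\section{The Outer Bound for Tree-Structured Refinement}
\label{outer}

With each decoder of a tree-structured family, we associate the complexity
\begin{equation}
\rho_T(y^n)\dfn
\begin{cases}
\rlz(y_T^n)&\mbox{if $T$ is a leaf},\\
\rlz(y_T^n|y_{<T}^n)&\mbox{otherwise}.
\end{cases}
\end{equation}
The following is the main theorem of this paper.

\medskip\noindent
{\bf Theorem 1.} {\em Let $\calF$ be tree-structured. There is a constant $K$,
depending only on $m$, $\calF$ and the reproduction alphabets, such that for
all $n\ge4$ and $q\ge1$, every path $\pi$ of length $n$ in an IL $q$-state
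encoder satisfies
\begin{equation}
\label{main}
\frac1n\sum_{i\in S}L_i(\pi)\ge\sum_{T\subseteq S}\rho_T(y(\pi))-\Delta(q,n)
\qquad\mbox{for all}~S\in\calF,
\end{equation}
where
\begin{equation}
\Delta(q,n)=K\cdot\frac{\log q+\log\log n}{\log n}.
\end{equation}
Consequently, for every $x^n$,
\begin{equation}
\calR_q(x^n)\subseteq\bigcup_{y^n\in\calB(x^n)}\bigg\{R:~\sum_{i\in S}R_i\ge
\sum_{T\subseteq S}\rho_T(y^n)-\Delta(q,n)~\mbox{for all}~S\in\calF\bigg\}.
\end{equation}
If the encoder is delimited, then (\ref{main}) holds with $\Delta(q,n)$
replaced by}
\begin{equation}
\Delta_0(q,n)=K\cdot\frac{\log(2q)}{\log n}.
\end{equation}

\noindent
{\bf Discussion.} We make four comments before the proof.

\medskip\noindent
1. For cascade encoders, Theorem 1 gives (\ref{old}) with both redundancy terms
equal to $\Delta_0(q^2,n)=O(\log(2q)/\log n)$. The leading term of $\Delta_1$
in \cite{SR} already has this order, so the gain is in the sum rate. The term
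$\Delta_2$ of \cite{SR} is a minimum, over the divisors $\ell$ of $n$, of an
expression that exceeds $2\ell/\log n+\log(2q)/\ell$ whenever the coarse
alphabet has at least two letters. It is therefore larger than
$\sqrt{\log(2q)/\log n}$, and it does not tend to zero along prime values of
$n$.

\medskip\noindent
2. The probabilistic counterpart of (\ref{main}) is elementary and familiar,
cf.\ \cite{FY02}. Suppose that $Y_1$, $Y_2$ and $Y_0$ are functions of $U_1$,
of $U_2$ and of $(U_1,U_2)$, respectively. Then
\[
H(U_1)+H(U_2)-H(Y_1)-H(Y_2)=H(U_1|Y_1)+H(U_2|Y_2)\ge H(Y_0|Y_1,Y_2).
\]
In the proof below, $\log|\calA_T|$ takes the place of the conditional entropy
of the streams of decoder $T$ given the reproductions. It is defined without
reference to any parsing, and this allows each node to use a parsing of its
own.

\medskip\noindent
3. The two machines of a cascade encoder could also be analyzed separately, in
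the manner of \cite{ZL78} and \cite{me00}, since the first stream is a function
of $\hx^n$. This is no longer possible when a stream carries refinement bits
for a higher decoder, as it generally must in multiple description coding.

\medskip\noindent
4. The delimited property serves only to remove the $\log\log n$ term. We do
not know whether this term is needed for general IL encoders. It has the same
order as the redundancy term of the conditional LZ code in F2, which appears in
the direct part in any case.

\medskip\noindent
{\em Proof of Theorem 1.} By adding isolated vertices, we may assume that
there are exactly $q$ states. Fix $\pi$ and $S$, and write $y^n=y(\pi)$ and
$L_i=L_i(\pi)$. By F1, $\sum_{T\subseteq S}\rho_T(y^n)$ is bounded by a
constant. If the left-hand side of (\ref{main}) exceeds that constant, there is
nothing to prove. We therefore assume that
\begin{equation}
\label{linear}
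\sum_{i\in S}L_i=O(n).
\end{equation}

For $T\subseteq S$, let $\calA_T$ be the set of all tuples
$(u_i(\pi'))_{i\in T}$, where $\pi'$ ranges over the paths of length $n$, with
arbitrary first and last states, such that
\[
y_{\le T}(\pi')=y_{\le T}^n\quad\mbox{and}\quad L_i(\pi')=L_i~~\mbox{for
all}~i\in T.
\]
Define $\calA_T^-$ in the same way, with the first condition weakened to
$y_{<T}(\pi')=y_{<T}^n$. These sets are non-empty, since $\pi$ itself
qualifies. If $C$ is a child of $T$, then the restriction of a member of
$\calA_T^-$ to the streams in $C$ belongs to $\calA_C$. Hence, denoting by
$T^\circ$ the set of streams of $T$ that belong to none of its children,
\begin{equation}
\label{product}
\log|\calA_T^-|\le\sum_{C~\mathrm{child~of}~T}\log|\calA_C|
+\sum_{i\in T^\circ}L_i.
\end{equation}
The central step is to show that $\calA_T$ is much smaller than $\calA_T^-$.

\medskip\noindent
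{\bf Lemma 1.} {\em Let $c$ be the number of phrases of $y_{\le T}^n$. Then
\begin{equation}
\label{shrink}
\log|\calA_T|\le\log|\calA_T^-|-n\rlz(y_T^n|y_{<T}^n)+(3c+2)\log q+c\log e
+\sum_{i\in T}\psi(L_i,c).
\end{equation}
If the encoder is delimited, the last sum may be omitted.}

\medskip\noindent
{\em Proof.} For each $a\in\calA_T$, fix a path $\pi_a$ that witnesses its
membership. The parsing of $y_{\le T}^n$ cuts $\pi_a$ into $c$ segments and a
tail. The {\em signature} of $a$ lists the first state of $\pi_a$, its state at
the end of each segment, and its last state. If the encoder is not delimited,
the signature also lists the number of bits that each segment emits to each
stream $i\in T$. The number of signatures is at most $q^{c+2}J$, where $J=1$ in
the delimited case and $J=\prod_{i\in T}\binom{L_i+c}{c}$ otherwise. Thus some
set $\calA'\subseteq\calA_T$, of size at least $|\calA_T|/(q^{c+2}J)$, has a
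common signature.

Call two indices in $\{1,\ldots,c\}$ equivalent if the corresponding phrases
have the same $y_{<T}$-component, and hence the same length, and the common
signature assigns the same first state and the same last state to their
segments. Let $\Gamma$ be the group of permutations that preserve each
equivalence class. A group of $c_l$ phrases with a common $y_{<T}$-component
splits into at most $q^2$ classes, and the associated multinomial coefficient
is at most $q^{2c_l}$. Using $j!\ge(j/e)^j$, we obtain
\begin{equation}
\label{gamma}
\log|\Gamma|\ge\sum_l\log\frac{c_l!}{q^{2c_l}}
\ge n\rlz(y_T^n|y_{<T}^n)-c\log(eq^2).
\end{equation}

For $a\in\calA'$ and $\sigma\in\Gamma$, form $\pi_{a,\sigma}$ by placing segment
no.\ $\sigma(j)$ of $\pi_a$ in position $j$, for every $j$, and keeping the
tail. This is again a path. It has the same length, first state, last state,
$y_{<T}$-sequence and stream lengths as $\pi_a$. Therefore
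\[
(a,\sigma)\mapsto(u_i(\pi_{a,\sigma}))_{i\in T}
\]
maps $\calA'\times\Gamma$ into $\calA_T^-$. We claim that this map is
one-to-one.

Suppose that $(a,\sigma)$ and $(a',\sigma')$ have the same image. Then
$\pi_{a,\sigma}$ and $\pi_{a',\sigma'}$ are alike for $T$. By the IL property
they have the same $y_T$-sequence, and hence the same $y_{\le T}$-sequence.
Position $j$ occupies the same time interval in both paths, and it holds phrase
no.\ $\sigma(j)$ in one of them and phrase no.\ $\sigma'(j)$ in the other. As
the phrases are distinct, $\sigma=\sigma'$. Next, the two paths emit the same
word to each stream $i\in T$ in each position and in the tail. For a delimited
encoder, this holds by definition. Otherwise, it holds because the complete
streams agree and the lengths of their pieces are fixed by $\sigma$ and the
common signature. Undoing the permutation, we get $a=a'$.

It follows that $|\calA'|\cdot|\Gamma|\le|\calA_T^-|$. Together with
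(\ref{gamma}) and F3, this proves (\ref{shrink}). \hfill$\Box$

\medskip
We can now prove (\ref{main}) for general IL encoders. Combine Lemma 1 with
(\ref{product}), and also with (\ref{const}) if $T$ is a leaf. By F1, F3 and
(\ref{linear}), every $T\subseteq S$ satisfies
\begin{equation}
\label{step}
\log|\calA_T|\le\sum_{C~\mathrm{child~of}~T}\log|\calA_C|
+\sum_{i\in T^\circ}L_i-n\rho_T(y^n)+n\varepsilon,
\end{equation}
with $\varepsilon=O((\log q+\log\log n)/\log n)$. Sum (\ref{step}) over all
$T\subseteq S$. Since $\calF$ is tree-structured, every $C\subsetneq S$ is a
child of exactly one $T\subseteq S$, and the sets $T^\circ$, $T\subseteq S$, are
disjoint with union $S$. Hence the sum telescopes to
\begin{equation}
\label{telescope}
0\le\log|\calA_S|\le\sum_{i\in S}L_i-n\sum_{T\subseteq S}\rho_T(y^n)
+|\calF|n\varepsilon,
\end{equation}
which is (\ref{main}).

For a delimited encoder, Lemma 1 gives (\ref{step}) with
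$\varepsilon=O(\log(2q)/\log n)$ at every node that is not a leaf. At the
leaves, (\ref{const}) is too wasteful, and we replace it by two further lemmas.
The first is a variant of Ziv's inequality \cite{PWZ92}. Error terms of the
same order are classical for memoryless and unifilar Markov sources
\cite{LS97}, \cite{Savari97}, but the function $\mu$ that arises here need not
be of either kind, so we include a proof.

\medskip\noindent
{\bf Lemma 2.} {\em Let $\mu$ be a non-negative function on the words over an
alphabet of size $\beta$, such that for all words $w$ and $w'$,
\begin{equation}
\label{mu}
\mu(\lambda)=1,\qquad\sum_b\mu(wb)\le\mu(w),\qquad
\mu(ww')\le q\,\mu(w)\mu(w'),
\end{equation}
where $b$ ranges over the letters. If $w_1,\ldots,w_c$ are distinct non-empty
words of total length at most $n$, then
\[
-\sum_{j=1}^c\log\mu(w_j)\ge c\log c-c\log q-O(n/\log n),
\]
with an implied constant that depends only on $\beta$.}

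\medskip\noindent
{\em Proof.} The first two conditions in (\ref{mu}) imply that $\mu$ does not
increase when a word is extended, and that its sum over any prefix-free set is
at most 1. For each word $w$, fix a {\em favorite} letter $b$ that maximizes
$\mu(wb)$. A word $wb$ is a {\em turn} if $b$ is not the favorite letter of
$w$. Let $\tau(w)$ be the number of prefixes of $w$, including $w$ itself, that
are turns.

We first show that for $p>0$, at most $1/p$ turns $v$ satisfy $\mu(v)\ge p$. It
suffices to count those of length at most $N$, for arbitrary $N$. Extend each
of them by favorite letters for as long as the value of $\mu$ remains at least
$p$ and the length remains at most $N$. Distinct turns have distinct
extensions, since $v$ is the longest prefix of its extension that is a turn.
No extension is a proper prefix of another. Indeed, such an extension would be
shorter than $N$, and some letter, hence also the favorite one, would continue
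it with a value of at least $p$. The extensions thus form a prefix-free set, so
there are at most $1/p$ of them.

It follows that for every $\Lambda\ge1$,
\begin{equation}
\label{double}
\sum_{w:~|w|\le\Lambda,~\mu(w)\ge p}\tau(w)
\le\sum_{w':~|w'|\le\Lambda-1}\frac{q\mu(w')}{p}\le\frac{q\Lambda}{p}.
\end{equation}
To see this, note that the left-hand side counts factorizations $w=vw'$ in
which $v$ is a turn, and in each of them $\mu(v)\ge p/(q\mu(w'))$, by
(\ref{mu}).

Assign a non-empty word $w$ to class $h=\lceil|w|/\log n\rceil$. We discard
those $w_j$ that are longer than $\log^2n$, of which there are at most
$n/\log^2n$. We also discard those that have
\begin{equation}
\label{few}
\tau(w)\le\frac{\log n}{4\log(8\beta h)}.
\end{equation}
To count the latter, fix a length $\ell$ in class $h$ and put
$\xi=1/(8\beta h)$. Then
\[
\sum_{|w|=\ell}\xi^{\tau(w)}=[1+(\beta-1)\xi]^\ell\le e^{(\log n)/8}\le n^{1/4},
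\]
whereas (\ref{few}) means that $\xi^{\tau(w)}\ge n^{-1/4}$. So at most $\sqrt n$
words of each length satisfy (\ref{few}). The number $c'$ of retained words
therefore obeys $c-c'\le n/\log^2n+\sqrt n\log^2n$, and
\begin{equation}
\label{discard}
c\log c-c'\log c'\le(c-c')\log(en)=O(n/\log n).
\end{equation}

Let $N_h$ be the number of retained words in class $h$, and put
$B_h=4h\log(8\beta h)$. Retained words violate (\ref{few}), so by
(\ref{double}) with $\Lambda=h\log n$, at most $qB_h/p$ of those in class $h$
have $\mu(w)\ge p$. Hence the $j$-th largest value of $\mu$ among them is at
most $qB_h/j$. Since $\mu\le1$ on the discarded words,
\begin{eqnarray*}
-\sum_{j=1}^c\log\mu(w_j)&\ge&\sum_h\log\frac{N_h!}{(qB_h)^{N_h}}\\
&\ge&\sum_hN_h\log N_h-c\log(eq)-\sum_hN_h\log B_h\\
&\ge&c'\log c'-c\log(eq)-\sum_hN_h(h+\log B_h),
\end{eqnarray*}
where the last step is the non-negativity of the divergence between
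$\{N_h/c'\}$ and $\{2^{-h}\}_{h\ge1}$ (and is trivial if $c'=0$). Finally,
$\log B_h=O(h)$ and $\sum_hhN_h\le c+n/\log n$. The lemma now follows from F1
and (\ref{discard}). \hfill$\Box$

\medskip\noindent
{\bf Lemma 3.} {\em If the encoder is delimited and $T\subseteq S$ is a leaf,
then, under (\ref{linear}),}
\[
\log|\calA_T|\le\sum_{i\in T}L_i-n\rlz(y_T^n)
+O\left(\frac{n\log(2q)}{\log n}\right).
\]

\noindent
{\em Proof.} The {\em record} of a path $(e_1,\ldots,e_\ell)$ is the sequence
whose $t$-th entry is $(y_T(e_t),(u_i(e_t))_{i\in T})$. Let $\calL_s$ be the set
of records of all finite paths that start at $s$, including the empty record.
Put $\theta=1-1/n$. A record $r$ with $\ell$ entries, whose binary words have
total length $b$, is given the weight $\omega(r)=\theta^\ell(\theta/2)^b$. This
weight is multiplicative under concatenation of records. Let $\Omega_s$ be the
total weight of $\calL_s$. As the encoder is delimited, the record of a path
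from $s$ is determined by its last state, its length, and its streams in $T$.
Summing over these data, we get
\begin{equation}
\label{omega}
1\le\Omega_s\le q(1-\theta)^{-|T|-1}\le qn^{m+1}.
\end{equation}
For a word $w$ over $\calY_T$, let $\Omega_s\mu_s(w)$ be the total weight of the
records in $\calL_s$ whose $y_T$-sequence begins with $w$, and let
$\mu=q^{-1}\sum_s\mu_s$.

The first two conditions in (\ref{mu}) are immediate. For the third, fix $s$,
and let $r$ range over the records in $\calL_s$ whose $y_T$-sequence is exactly
$w$. Let $\Sigma(r)$ be the set of last states of the paths from $s$ that have
record $r$. Then $rr'\in\calL_s$ if and only if
$r'\in\bigcup_{s'\in\Sigma(r)}\calL_{s'}$. Let $\Omega(r)$ be the total weight
of this union, so that $\Omega(r)\ge\Omega_{s'}$ for all $s'\in\Sigma(r)$, and
$\Omega_s\mu_s(w)=\sum_r\omega(r)\Omega(r)$. By the union bound,
\[
\Omega_s\mu_s(ww')\le\sum_r\omega(r)\sum_{s'\in\Sigma(r)}\Omega_{s'}\mu_{s'}(w')
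\le\sum_r\omega(r)\Omega(r)\cdot q\mu(w')=\Omega_s\mu_s(w)\cdot q\mu(w').
\]
Dividing by $\Omega_s$ and averaging over $s$ gives the third condition.

Let $L=\sum_{i\in T}L_i$, and let $w_1,\ldots,w_c$ be the phrases of $y_T^n$.
Distinct members of $\calA_T$ come from distinct records, each of which has
$y_T$-sequence $y_T^n$ and weight $\theta^{n+L}2^{-L}$. By (\ref{omega}) and
(\ref{mu}),
\[
|\calA_T|\,\theta^{n+L}2^{-L}\le\sum_s\Omega_s\mu_s(y_T^n)
\le q^2n^{m+1}\mu(y_T^n)\le q^{c+1}n^{m+1}\prod_{j=1}^c\mu(w_j).
\]
Since $\theta^n\ge1/4$ and $L=O(n)$, the factor $\theta^{n+L}$ is bounded away
from zero. Taking logarithms and applying Lemma 2, we obtain
\[
\log|\calA_T|\le L-c\log c+(2c+1)\log q+O(n/\log n),
\]
and F1 finishes the proof. \hfill$\Box$

\medskip
By Lemmas 1 and 3, a delimited encoder satisfies (\ref{step}) at all nodes with
$\varepsilon=O(\log(2q)/\log n)$. Substituting this into (\ref{telescope})
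establishes the last assertion of Theorem 1. \hfill$\Box$

\medskip
The order of $\Delta_0$ cannot be reduced, in either $n$ or $q$, even for
cascade encoders.

\medskip\noindent
{\bf Proposition 1.} {\em Consider two-stage refinement with a first-stage
alphabet of four letters and a second-stage alphabet of one letter. For every
$q\ge1$ there is an IL cascade encoder, with at most $q$ states in all, such
that for infinitely many $n$, some input $\hx^n$ gives}
\[
\frac{L_1+L_2}{n}\le\rlz(\hx^n)-\frac{\log(2q)}{11\log n}.
\]

\noindent
{\em Proof.} The second machine has one state and emits nothing. We identify
the first-stage letters with pairs of bits.

If $q<8$, let the first machine have one state and emit both bits of each
letter. For $k\ge2$, let $\hx^n$ list all words of lengths $1,\ldots,k$, in order
of length. These words are its phrases, so $4^k\le c\le\frac434^k$ and
$4^k\le n\le kc-4^{k-1}$. Thus
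\[
c\log c-2n\ge2\cdot4^{k-1}\ge\frac{3c}{8}\ge\frac{3n}{8k}\ge\frac{3n}{4\log n},
\]
which suffices because $\log(2q)<4$.

If $q\ge8$, let $r=\lfloor\frac13\log q\rfloor$ and
$n_0=\sum_{j=1}^rj4^j\le\frac43r4^r$. The first machine begins by counting $n_0$
letters and emitting both bits of each. It then enters the state $0^r$ of a
shift register. In a register state $(v_1,\ldots,v_r)$, a letter $(b,b')$ with
$b'=v_1$ is called {\em expected}: the machine emits $b$ and moves to
$(v_2,\ldots,v_r,b)$. On any other letter it emits $bb'1$ and moves to an
absorbing state, in which each letter $(b,b')$ is encoded as $bb'0$. The number
of states is $n_0+2^r+1\le8^r\le q$.

This machine is IL. A run that starts in the absorbing state is decoded triple
by triple. A run that avoids that state is decoded from left to right. If a run
enters it, which is visible from its first and last states, remove triples from
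the right end of the output, up to and including the first one that ends in 1.
These triples give the last letters, and what remains is the output of a run
that avoids the absorbing state.

For $j>r$, consider the words of length $j$ that consist of expected letters
when read from some register state. There are $2^{j+r}$ of them, since such a
word determines, and is determined by, its starting state and the first bits of
its $j$ letters. Viewed as edges from their starting states to their ending
states, they form a complete directed graph with loops on $\{0,1\}^r$, each
edge having multiplicity $2^{j-r}$. This graph has an Euler circuit from $0^r$.

Fix $k\ge r+2$. Let $\hx^n$ list all words of lengths $1,\ldots,r$, in order of
length, followed by the words of these circuits for $j=r+1,\ldots,k$. The listed
words are distinct, and every non-empty proper prefix of a listed word is
listed before it. They are therefore the phrases of $\hx^n$. We have
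$c\ge2^{k+r}$, $n\le kc$, $k\le\log n$, $n_0\le rc/3$ and $L_1=n+n_0$. Hence
\[
c\log c-L_1\ge(k+r)c-kc-\frac{rc}{3}=\frac{2rc}{3}\ge\frac{2rn}{3\log n}.
\]
As $\log(2q)\le3r+4\le7r$, the proposition follows. \hfill$\Box$

\medskip
We turn to achievability, still for a tree-structured $\calF$. As in
\cite{ZL78} and \cite{SR}, the number of states is kept bounded by restarting
the LZ codes every $k$ letters, where $4\le k\le n$. Define
\begin{eqnarray}
\rho_T^k(y^n)&=&\frac kn\sum_{j=0}^{\lfloor n/k\rfloor-1}
\rho_T(y_{jk+1}^{jk+k}),\\
\calR^k(x^n)&=&\bigcup_{y^n\in\calB(x^n)}\bigg\{R\in[0,\infty)^m:~
\sum_{i\in S}R_i\ge\sum_{T\subseteq S}\rho_T^k(y^n)~\mbox{for
all}~S\in\calF\bigg\},
\end{eqnarray}
and $\calR^k(\bx)=\bigcup_{N\ge k}\bigcap_{n\ge N}\calR^k(x^n)$. Applying
Theorem 1 to each complete $k$-block of a path, we get
\begin{equation}
\label{blockconverse}
R\in\calR_q(x^n)\quad\Longrightarrow\quad R+\Delta(q,k)\one\in\calR^k(x^n).
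\end{equation}

For the opposite direction, let $R\in\calR^k(x^n)$, with a corresponding
$y^n\in\calB(x^n)$. There are proportions $\phi_{T,i}\ge0$, $i\in T$, such that
\begin{equation}
\label{split}
\sum_{i\in T}\phi_{T,i}=1~~\mbox{for all}~T,\qquad
\sum_{T\ni i}\phi_{T,i}\,\rho_T^k(y^n)\le R_i~~\mbox{for all}~i.
\end{equation}
To find them, go over the decoders in order of increasing size, and charge
$\rho_T^k(y^n)$ to the unused rates of the streams in $T$. Every earlier decoder
that meets $T$ is contained in $T$. So when $T$ is reached, these unused rates
add up to $\sum_{i\in T}R_i-\sum_{T'\subsetneq T}\rho_{T'}^k(y^n)$, which is at
least $\rho_T^k(y^n)$.

Consider the encoder whose state is the part of the current $k$-block that has
been read so far. It has $q_k=\sum_{j<k}|\calY|^j$ states, and exactly one
outgoing edge for each state and each letter of $\calY$. When a block is
complete, it computes one codeword for each $T$: the LZ78 codeword of the
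$y_T$-block if $T$ is a leaf, and otherwise its conditional LZ codeword given
the $y_{<T}$-block. A codeword of length $\ell$ is cut into pieces of lengths
at most $\lceil\phi_{T,i}\ell\rceil$, $i\in T$. Each piece is sent on its
stream, in a fixed order of the decoders, after a fixed-length header of
$O(\log k)$ bits that specifies its length.

Decoder $T$ receives all the pieces of all the codewords of the members
$T'\subseteq T$, and it can decode them from the leaves upward. The incomplete
last block is contained in the last state. Thus the encoder is IL. It is also
delimited, since the first state fixes the instants of emission and the headers
separate the emitted words. By F2 and (\ref{split}), on the input $y^n$ stream
no.\ $i$ has at most $n[R_i+\eta(k)]$ bits, where
$\eta(k)=O(\log\log k/\log k)$. Therefore
\begin{equation}
\label{blockdirect}
R\in\calR^k(x^n)\quad\Longrightarrow\quad R+\eta(k)\one\in\calR_{q_k}(x^n).
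\end{equation}

All our regions are closed under increasing the rates. So if
$R\in\overline{\calR}_\infty(\bx)$ and $\epsilon>0$, then
$R+\frac\epsilon2\one\in\calR_q(\bx)$ for some $q$, and (\ref{blockconverse})
gives $R+\epsilon\one\in\calR^k(\bx)$ for all large $k$. Conversely, if
$R+\epsilon\one\in\calR^k(\bx)$ for all large $k$, then (\ref{blockdirect})
gives $R+2\epsilon\one\in\calR_\infty(\bx)$. We have thus arrived at an exact
characterization.

\medskip\noindent
{\bf Theorem 2.} {\em Let $\calF$ be tree-structured. For every infinite
sequence $\bx$,
\begin{equation}
\overline{\calR}_\infty(\bx)=\{R:~\mbox{for every}~\epsilon>0,~
R+\epsilon\one\in\calR^k(\bx)~\mbox{for all sufficiently large}~k\}.
\end{equation}
The closure remains the same if only the deterministic block LZ encoders
described above are allowed.}

\section{Multiple Description Coding}
\label{mdc}

Let $\calF=\{\{1\},\{2\},\{1,2\}\}$, and denote the two side reproductions by
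$\hx^n$ and $\tx^n$ and the central one by $\gx^n$, as in \cite{SR}. Theorem 1
then takes the following form.

\medskip\noindent
{\bf Corollary 1.} {\em Let $n\ge4$. For every $(R_1,R_2)\in\calR_q(x^n)$ there
is a triple $(\hx^n,\tx^n,\gx^n)\in\calB(x^n)$ such that}
\begin{eqnarray}
R_1&\ge&\rlz(\hx^n)-\Delta(q,n),\nonumber\\
R_2&\ge&\rlz(\tx^n)-\Delta(q,n),\nonumber\\
R_1+R_2&\ge&\rlz(\hx^n)+\rlz(\tx^n)+\rlz(\gx^n|\hx^n,\tx^n)-\Delta(q,n).
\label{sum}
\end{eqnarray}

The main term of the sum-rate converse in \cite[Section 5]{SR} is
$\rlz(\hx^n,\tx^n)+\rlz(\gx^n|\hx^n,\tx^n)$. The inner bound of El Gamal-Cover
type in that paper contains the additional term
\[
\hat I(\hx^n;\tx^n)=\rlz(\hx^n)+\rlz(\tx^n)-\rlz(\hx^n,\tx^n).
\]
Corollary 1 shows that this term belongs in the converse as well: up to
vanishing terms, the three inequalities above are those of that inner bound. By
Theorem 2, its blockwise version gives the whole of
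$\overline{\calR}_\infty(\bx)$.

The improvement is of first order. For example, let the source consist of two
independent sequences of fair bits, and let the distortion constraints force
both side decoders to reproduce the first sequence and the central decoder to
reproduce the second. By F4, almost surely, the outer bound of \cite{SR} tends
to the quadrant $R_1\ge1$, $R_2\ge1$, whereas (\ref{sum}) adds the constraint
$R_1+R_2\ge3$.

The scheme of Zhang-Berger type in \cite{SR} sends a finite-alphabet auxiliary
sequence on both streams. When it is implemented blockwise, as in Section
\ref{outer}, it is an IL finite-state encoder in our sense. Theorem 2 therefore
shows that its asymptotic rates can be approached without any auxiliary
sequence, by using longer blocks. This does not conflict with the strict gain
found in \cite{ZB87} for memoryless sources. That gain concerns single-letter
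regions, whereas the union in $\calR^k(x^n)$ is over entire reproduction
sequences.

Finally, we ask whether the tree structure is needed. Consider the {\em
lossless} problem, in which the source is a sequence $\by$ over $\calY$ and
decoder $T$ must reproduce its $T$-th component exactly, so that
$\calB(y^n)=\{y^n\}$. If $\calF$ is tree-structured and the limits
$\bar\rho_T=\lim_k\lim_n\rho_T^k(y^n)$ exist, Theorem 2 gives
\[
\overline{\calR}_\infty(\by)=\bigg\{R\in[0,\infty)^m:~\sum_{i\in S}R_i\ge
\sum_{T\subseteq S}\bar\rho_T~\mbox{for all}~S\in\calF\bigg\}.
\]
For all other families, no formula in the limiting LZ complexities of the
reproductions can be correct. The obstruction is that mutual information need
not be extractable as a common part \cite{GK73}, and the proof uses the
network and the converse technique of Gray and Wyner \cite{GW74}. For a
non-empty $\calG\subseteq\calF$, write $y_\calG^n=(y_T^n)_{T\in\calG}$.

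\medskip\noindent
{\bf Theorem 3.} {\em Suppose that $\calF$ is not tree-structured. Then there
are reproduction alphabets and two infinite sequences $\by$ and $\by'$ over
$\calY$ with the following properties.
\begin{enumerate}
\item[(a)] For all non-empty $\calG,\calH\subseteq\calF$, each of
$\rlz(y_\calG^n)$ and $\rlz(y_\calG^n|y_\calH^n)$ converges, and has the same
limit for $\by$ as for $\by'$. The same holds for their averages over
$k$-blocks, when $n\to\infty$ and then $k\to\infty$.
\item[(b)] In the lossless problem,
$\overline{\calR}_\infty(\by)\ne\overline{\calR}_\infty(\by')$.
\end{enumerate}}

\noindent
{\em Proof of Theorem 3.} There are $A,B\in\calF$ that intersect and are not
nested. Number the streams so that $1\in A\cap B$, $2\in A\setminus B$ and
$3\in B\setminus A$. Let $\calY_A=\calY_B=\{0,1,2,3\}$, and let all other
reproduction alphabets have one letter. Define
\[
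G=\{(a,b):~a\equiv b~(\mathrm{mod}~2)\},\qquad
G'=\{(a,b):~b-a\equiv0~\mbox{or}~1~(\mathrm{mod}~4)\}.
\]
Draw the letters of $\by$ independently and uniformly from $G$, and those of
$\by'$ likewise from $G'$. In both cases, the pair is uniform on eight values,
each component is uniform on four values, and each component is uniform on two
values given the other. By F4, (a) holds almost surely. Also almost surely, for
every $k$, the empirical distribution of the consecutive $k$-blocks of $\by'$
tends to the uniform distribution on $(G')^k$. Fix two realizations with these
properties.

The one-state encoder that has an edge for each $(a,b)\in G$, emitting
$a\bmod2$, $\lfloor a/2\rfloor$ and $\lfloor b/2\rfloor$ to streams 1, 2 and 3,
respectively, is IL. Thus $R^*=(1,1,1,0,\ldots,0)\in\calR_\infty(\by)$. We show
that $R^*\notin\overline{\calR}_\infty(\by')$.

Any random pair $(Y,Z)$ with values in $G'$ satisfies
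\[
3H(Y,Z)-2H(Y)-2H(Z)=H(Y|Z)+H(Z|Y)-I(Y;Z)\le2.
\]
Equality would require $Y$ and $Z$ to be independent and non-constant, so that
$G'$ would contain a product of two 2-element sets. It does not, since the four
sets $\{a,a+1\}$ are distinct modulo 4. By compactness, there is an absolute
constant $\delta>0$ such that for all these pairs,
\begin{equation}
\label{delta}
3H(Y,Z)\le2H(Y)+2H(Z)+2-\delta.
\end{equation}

Let $R\in\calR_q(\by')$, fix $k$, and for large $n$, take an encoder and a path
that achieve $R$ on the first $n$ letters of $\by'$. Select one of the
$\lfloor n/k\rfloor$ complete $k$-blocks of this path uniformly at random. Let
$Y^k$ and $Z^k$ be its $A$- and $B$-components, and let $U_i$ be the word that
it emits to stream no.\ $i$. Let $W$ consist of its first and last states and
of all $U_i$ with $i\notin\{2,3\}$. By the IL property, $Y^k$ is a function of
$(W,U_2)$ and $Z^k$ is a function of $(W,U_3)$. Apply (\ref{delta}) to
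$(Y_t,Z_t)$, conditionally on $(W,Y^{t-1},Z^{t-1})$, and sum over $t$. Since
conditioning does not increase entropy,
\[
3H(Y^k,Z^k|W)\le2H(Y^k|W)+2H(Z^k|W)+k(2-\delta)\le2H(U_2)+2H(U_3)+k(2-\delta).
\]
Consequently,
\begin{equation}
\label{gw}
3H(Y^k,Z^k)\le6\log q+3\sum_{i\notin\{2,3\}}H(U_i)+2H(U_2)+2H(U_3)+k(2-\delta).
\end{equation}
The mean length of $U_i$ is at most $M_i=nR_i/\lfloor n/k\rfloor$, so F3 gives
$H(U_i)\le M_i+\log[e(1+M_i)]$. As $n\to\infty$, we have $M_i\to kR_i$ and
$H(Y^k,Z^k)\to3k$. Taking this limit in (\ref{gw}), dividing by $k$, and letting
$k\to\infty$, we find that
\[
3\sum_{i\notin\{2,3\}}R_i+2R_2+2R_3\ge7+\delta.
\]
As $\delta$ does not depend on $q$, this holds throughout
$\overline{\calR}_\infty(\by')$. At $R^*$ the left-hand side equals 7, which
proves (b). \hfill$\Box$

\end{document}
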